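# A short proof of the generalization bound for Lipschitz ranking losses

Claude

*Autonomous unpublished manuscript*

**Abstract** Chapelle and Wu bounded the generalization error of a linear ranking function in terms of the Lipschitz constant of its loss. The existing routes to this bound have three stages: concentration, symmetrization, and removal of the loss by Slepian's lemma or a vector contraction inequality. We give a proof with a single pass over the training set and no symmetrization. The idea is to compare every weight vector with one reference vector, chosen so that the expected loss drops out of the comparison. The only probabilistic tools beyond basic inequalities are Hoeffding's lemma and the mean absolute value of a Gaussian variable. The constants are smaller than those of the original statement.

**Keywords** Learning to rank · Generalization error · Lipschitz loss

## 1 Introduction

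A ranking function is usually learned from $n$ training queries, each with $m$ documents, by minimizing a loss which depends jointly on the $m$ scores of a query. This loss is often non-convex, as is the case for smoothed information retrieval metrics. It is therefore useful to bound the gap between the expected loss $r(\mathbf w)$ and the training loss $\hat r(\mathbf w)$ for all weight vectors $\mathbf w$ at once.

Chapelle and Wu (2010, Theorem 1) gave such a bound for linear scores. Suppose that the loss is $L$-Lipschitz and that the feature vectors have norm at most $R$. Then with probability at least $1-\delta$, every $\mathbf w$ with $\|\mathbf w\|\le B$ satisfies

$$r(\mathbf w)\le \hat r(\mathbf w)+3LBR\sqrt{\frac mn}+\sqrt{\frac{8\log(2/\delta)}{n}}. \tag{1}$$

Here the loss is understood to take values in $[0,1]$. Their statement leaves this normalization implicit, and we return to it in Sect. 5.2.

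We know of two ways to prove (1). Both first use concentration and symmetrization to reduce it to a bound on a Rademacher complexity, and they differ in how they then remove the loss:

**Gaussian comparison** The original proof passes to a Gaussian complexity and applies Slepian's lemma.

**Vector contraction** One can instead apply the inequality of Maurer (2016), which has an elementary inductive proof. This is the simplest earlier route known to us.

Our proof shares a Gaussian estimate with Maurer's, but differs from that route in three respects:

1. There is no symmetrization, and so no ghost sample, random signs or Rademacher complexity.
2. The key inequality holds for each individual query and uses nothing about the data distribution.
3. There is only one recursion over the queries. It removes the loss and gives the confidence term at the same time.

## 2 Ranking losses

A query is a pair $z=(x,y)$. The rows $\mathbf x_1^\top,\dots,\mathbf x_m^\top$ of the matrix $x\in\mathbb R^{m\times d}$ are feature vectors with $\|\mathbf x_j\|\le R$, and $y$ is a permutation of the $m$ documents. All norms are Euclidean. A weight vector in the ball $W:=\{\mathbf w\in\mathbb R^d:\|\mathbf w\|\le B\}$ produces the scores $x\mathbf w\in\mathbb R^m$. The real-valued loss $\phi$ satisfies

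$$|\phi(f,y)-\phi(f',y)|\le L\|f-f'\|\qquad\text{for all } y \text{ and all } f,f'\in\mathbb R^m. \tag{2}$$

We denote by $b>0$ any number such that

$$|\phi(x\mathbf w,y)-\phi(x'\mathbf w,y')|\le b\qquad\text{for all }\mathbf w\in W\text{ and all queries }(x,y),(x',y'). \tag{3}$$

Such a number always exists, because the scores are bounded and there are finitely many permutations. For a loss with values in $[0,1]$ we can take $b=1$.

The training queries $z^i=(x^i,y^i)$, $i=1,\dots,n$, are independent copies of a random query $(x,y)$. We write

$$r(\mathbf w):=\mathbf E\,\phi(x\mathbf w,y),\qquad \hat r(\mathbf w):=\frac1n\sum_{i=1}^n\phi(x^i\mathbf w,y^i),\qquad \Delta(\mathbf w,z):=r(\mathbf w)-\phi(x\mathbf w,y).$$

Thus $\mathbf E_z\Delta(\mathbf w,z)=0$ for each fixed $\mathbf w$. A subscript on $\mathbf E$ indicates the variables being integrated.

By (2), both $r$ and $\Delta(\cdot,z)$ are continuous. All maxima below are those of continuous functions on the compact set $W$. They are therefore attained, and they are measurable because $W$ can be replaced by a countable dense subset.

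## 3 Related work

The reduction to Rademacher complexities used by Chapelle and Wu (2010) is Theorem 8 of Bartlett and Mendelson (2002). It combines the inequality of McDiarmid (1989) with symmetrization (Giné and Zinn 1984). For a loss of one variable, the next step is the contraction inequality of Ledoux and Talagrand (1991). Meir and Zhang (2003) gave a simple proof of it, treating one random sign at a time, and Maurer (2016, Lemma 7 and Theorem 3) extended their method to losses of several variables. The second half of the proof of our Lemma 1 is Maurer's argument.

Several other ideas that we use come from online learning. The quantity $M_k$ of Sect. 4.2, in which unseen data are replaced by noise, is a *random playout* in the sense of Rakhlin et al. (2012). Rakhlin and Sridharan (2015) derive tail bounds from inequalities valid for every data sequence. Our reference vector is a variant of the perturbed leader (Kalai and Vempala 2005). In analyzing that algorithm for non-convex costs, Hazan (2019, Chap. 14 of the revised version) also bounds a Lipschitz difference by means of an additional Gaussian perturbation. Our exponential moment computation is that of Hoeffding (1963) and Azuma (1967).

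Two further works have related aims. Khribch and Chérief-Abdellatif (2026) use the convex order to obtain a contraction principle without symmetrization, for centered scalar coefficients obeying a tail bound. Tewari and Chaudhuri (2015) improve the dependence of (1) on $m$ by measuring the Lipschitz constant in the $\ell_\infty$ norm. For non-convex losses their covering argument introduces logarithmic factors, so it does not give (1) itself.

To our knowledge, the new element here is the choice of the reference vector in Lemma 1, together with the resulting pointwise inequality.

## 4 Our approach

We exchange each term $\Delta(\mathbf w,z^i)$ for a Gaussian term which is linear in $\mathbf w$. Once all the terms have been exchanged, the maximum over $W$ is a multiple of a Euclidean norm.

### 4.1 A single query

Let $\mathbf g$ be a standard Gaussian vector in $\mathbb R^m$, independent of the query, and let $c:=\sqrt{2\pi}\,L$. A standard Gaussian variable has mean absolute value $\sqrt{2/\pi}$, so

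$$\frac c2\,\mathbf E|\mathbf g^\top\mathbf a|=L\|\mathbf a\|\qquad\text{for all }\mathbf a\in\mathbb R^m. \tag{4}$$

In the following lemma, $A$ stands for the contribution of all the other queries.

**Lemma 1** *Let $A:W\to\mathbb R$ be continuous and let $\mathbf v$ maximize $A+2r$ over $W$. Then for every query $z=(x,y)$,*

$$\max_{\mathbf w}\,[A(\mathbf w)+\Delta(\mathbf w,z)]\le\Delta(\mathbf v,z)+\mathbf E_{\mathbf g}\max_{\mathbf w}\,[A(\mathbf w)+c\,\mathbf g^\top x\mathbf w]. \tag{5}$$

*Proof* Fix $\mathbf w\in W$. The choice of $\mathbf v$ gives $r(\mathbf w)-r(\mathbf v)\le\frac12(A(\mathbf v)-A(\mathbf w))$. Together with (2), this yields

$$A(\mathbf w)+\Delta(\mathbf w,z)-\Delta(\mathbf v,z)\le\frac{A(\mathbf w)+A(\mathbf v)}2+L\|x\mathbf w-x\mathbf v\|. \tag{6}$$

Let $F(\mathbf g)$ be the maximum on the right of (5). Use $\mathbf w$ as a candidate in one of $F(\mathbf g)$ and $F(-\mathbf g)$, and $\mathbf v$ in the other. The better of the two assignments gives

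$$F(\mathbf g)+F(-\mathbf g)\ge A(\mathbf w)+A(\mathbf v)+c\,|\mathbf g^\top(x\mathbf w-x\mathbf v)|.$$

Since $\mathbf g$ and $-\mathbf g$ have the same distribution, (4) shows that $\mathbf EF(\mathbf g)$ is at least the right side of (6). Maximizing over $\mathbf w$ proves (5). □

The vector $\mathbf v$ does not depend on $z$, so $\mathbf E_z\Delta(\mathbf v,z)=0$. Averaging (5), we get for every continuous $A$

$$\mathbf E_z\max_{\mathbf w}\,[A(\mathbf w)+\Delta(\mathbf w,z)]\le\mathbf E_{z,\mathbf g}\max_{\mathbf w}\,[A(\mathbf w)+c\,\mathbf g^\top x\mathbf w]. \tag{7}$$

As $\mathbf v$ no longer appears in (7), we never have to select it measurably when $A$ is random.

### 4.2 The training set

Let $\mathbf g_1,\dots,\mathbf g_n$ be independent copies of $\mathbf g$, independent of the training set. For $k=0,\dots,n$, define

$$M_k:=\mathbf E\left[\max_{\mathbf w}\Big(\sum_{i\le k}\Delta(\mathbf w,z^i)+c\sum_{i>k}\mathbf g_i^\top x^i\mathbf w\Big)\;\middle|\;z^1,\dots,z^k\right]. \tag{8}$$

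The last term, $M_n=n\max_{\mathbf w}[r(\mathbf w)-\hat r(\mathbf w)]$, is the quantity to be bounded. The first term, $M_0$, is a constant which involves the loss only through $L$. Inequality (7) will show that the sequence does not increase on average.

## 5 Theoretical analysis

In this section we state the bound, explain the role of the range of the loss, and compare the proof with the route through vector contraction.

### 5.1 Generalization error

**Theorem 1** *In the setting of Sect. 2, let $0<\delta<1$. With probability at least $1-\delta$, every $\mathbf w\in W$ satisfies*

$$r(\mathbf w)\le\hat r(\mathbf w)+\sqrt{2\pi}\,LBR\sqrt{\frac mn}+b\sqrt{\frac{\log(1/\delta)}{2n}}. \tag{9}$$

*In particular, (1) holds whenever $b\le4$, and hence for every $L$-Lipschitz loss with values in $[0,1]$.*

Appendix 1 derives (9) from (7). The last assertion follows from $\sqrt{2\pi}<3$ and $4\sqrt{1/2}=\sqrt8$.

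### 5.2 Range of the loss

The printed statement of Chapelle and Wu (2010) does not restrict the range of $\phi$. However, the theorem of Bartlett and Mendelson (2002) on which its proof rests assumes values in $[0,1]$, and (1) is false without some such restriction.

To see this, take $m=d=B=R=1$, $\phi(f,y)=12f$, $x$ uniform on $\{-1,1\}$, $n=16$ and $\delta=2^{-16}$. With probability $2^{-15}>\delta$, all the $x^i$ are equal. In that event $\mathbf w=-x^1$ has $r(\mathbf w)=0$, while the right side of (1) is

$$-12+9+\sqrt{8.5\log2}<0.$$

Theorem 1 thus contains the original result under its implicit normalization. Through the factor $b$, it also gives a valid bound for every other Lipschitz loss.

### 5.3 Comparison with vector contraction

The constants in (9) can also be obtained from the Gaussian form of Maurer's inequality, so the gain lies in the argument. Table 1 lists the steps of the two proofs when each is written out in full.

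**Table 1** Steps needed to prove the bound

| Task | Through vector contraction | Present proof |
|---|---|---|
| Remove the expected loss | Introduce a ghost sample, apply Jensen's inequality, insert random signs, split the supremum | Choose $\mathbf v$ |
| Linearize one term | Choose two maximizers, then apply the Gaussian estimate | Apply the Gaussian estimate |
| Linearize all terms | Induction over the sample | No separate step |
| Obtain the confidence term | Hoeffding's lemma along a Doob martingale | Hoeffding's lemma along $M_k$ |
| Bound the linear term | Second moment | Second moment |

Lemma 1 is no longer than the one-sign lemma of the contraction proof, yet it applies directly to the centered loss. Nor does it contain a symmetrization in disguise. A ghost sample can be introduced only because $r$ is an average of losses, whereas Lemma 1 and its proof remain valid when $r$ is an arbitrary continuous function.

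## 6 Non-linear extension

Linearity of the scores is needed only to estimate $M_0$. Let $W$ be any compact metric space, and replace $x\mathbf w$ throughout by a bounded score vector $f_{\mathbf w}(x)\in\mathbb R^m$ which is continuous in $\mathbf w$ and measurable in $x$. Then $r$ is continuous by dominated convergence. The same proof gives (9) with its middle term replaced by

$$\frac{M_0}{n}=\frac{\sqrt{2\pi}\,L}{n}\,\mathbf E\max_{\mathbf w}\sum_{i=1}^n\mathbf g_i^\top f_{\mathbf w}(x^i).$$

## 7 Conclusion

We have proved the bound of Chapelle and Wu (2010) from one inequality about a single query and one recursion over the training set. Comparing each weight vector with a maximizer of $A+2r$ removes the expected loss, which is the task usually left to symmetrization. Since the argument then stays on the original sample, the loss can be linearized within the recursion that gives concentration.

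## Appendix 1: Proof of Theorem 1

We use Hoeffding's lemma (Hoeffding 1963): if $\xi$ takes values in an interval of length $b$, then for all real $\lambda$,

$$\mathbf Ee^{\lambda\xi}\le\exp(\lambda\mathbf E\xi+\lambda^2b^2/8).$$

Consider the sequence (8). The coordinates $g_{ij}$ of the vectors $\mathbf g_i$ are independent of one another and of the data, with mean zero and variance one. Hence

$$M_0=cB\,\mathbf E\Big\|\sum_{i,j}g_{ij}\mathbf x_j^i\Big\|\le cB\Big(\sum_{i,j}\mathbf E\|\mathbf x_j^i\|^2\Big)^{1/2}\le cBR\sqrt{mn}.$$

Now fix $k\ge1$ and the values of $z^1,\dots,z^{k-1}$. The random function

$$A(\mathbf w):=\sum_{i<k}\Delta(\mathbf w,z^i)+c\sum_{i>k}\mathbf g_i^\top x^i\mathbf w$$

is independent of $(z^k,\mathbf g_k)$, and

$$M_k=\mathbf E_A\max_{\mathbf w}\,[A(\mathbf w)+\Delta(\mathbf w,z^k)],\qquad M_{k-1}=\mathbf E_A\mathbf E_{z^k,\mathbf g_k}\max_{\mathbf w}\,[A(\mathbf w)+c\,\mathbf g_k^\top x^k\mathbf w].$$

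Integrating (7) over $A$ gives $\mathbf E_{z^k}M_k\le M_{k-1}$. By (3), changing $z^k$ changes each $\Delta(\mathbf w,z^k)$ by at most $b$, and so changes $M_k$ by at most $b$. Thus $M_k$, as a function of $z^k$, takes values in an interval of length $b$. For $\lambda>0$, Hoeffding's lemma yields

$$\mathbf E_{z^k}e^{\lambda M_k}\le e^{\lambda M_{k-1}+\lambda^2b^2/8}.$$

Applying this for $k=n,\dots,1$, we obtain $\mathbf Ee^{\lambda(M_n-M_0)}\le e^{n\lambda^2b^2/8}$. With $t=b\sqrt{n\log(1/\delta)/2}$ and $\lambda=4t/(nb^2)$, Markov's inequality gives

$$P(M_n>M_0+t)\le e^{-2t^2/(nb^2)}=\delta.$$

Therefore, with probability at least $1-\delta$,

$$\max_{\mathbf w}\,[r(\mathbf w)-\hat r(\mathbf w)]=\frac{M_n}n\le\frac{cBR\sqrt{mn}+t}{n},$$

which is (9). □
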